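# Weight-Select-Update Closes Half the Gap: Random Multi-model Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

A multi-model Markov decision process (MMDP) asks for one Markov policy with the best weighted value over several models. The problem is NP-hard, so large instances are handled by averaging the models or by the Weight-Select-Update (WSU) heuristic. We ask what share of the value lost by averaging is recovered by WSU. In the worst case WSU recovers nothing, and we give a counterexample to the error bound proposed for it. For large random instances, we determine the optimality gaps of both heuristics, including their leading constants. WSU recovers a share $1/(1+\gamma)$, where $\gamma$ is an explicit function of the base dynamics. This share is exactly one half for the Dirichlet generator on which WSU was first tested, and at most one half whenever the base dynamics start in steady state. One further pass with occupancy weights removes the remaining gap to leading order. In a range of parameters that includes instances where WSU is suboptimal with high probability, this pass finds an exact optimum with high probability.

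*Key words:* Markov decision processes; parameter ambiguity; average-case analysis; value of the stochastic solution

## 1. Introduction

A decision maker (DM) who builds a Markov decision process (MDP) from data often has several credible estimates of its transition probabilities. The MMDP of Steimle, Kaufman, and Denton (2021) keeps all of these estimates and seeks the Markov policy with the largest weighted value. Because this problem is NP-hard, they consider two heuristics. The *mean value problem* (MVP) averages the models and solves the resulting MDP. WSU runs one backward recursion that keeps a separate value function for each model. (The statement numbers and figures that we quote refer to the preprint version of their article.)

### 1.1. A question raised by random test instances

On random instances, Steimle et al. report average optimality gaps of 1.17% for the MVP and 0.53% for WSU. Thus WSU recovered a little over half of what averaging lost. Nothing in the definition of WSU suggests any particular share. Is there a law that determines it, and what accounts for the part that WSU misses?

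Both gaps are measured from the optimum of an NP-hard problem. An answer therefore requires locating that optimum with an error smaller than either gap.

### 1.2. Contributions

We study instances with $n$ states and independent uniform rewards, in which each transition row of each model is sampled around a base row with concentration $\beta$. Our results hold as $n\to\infty$, with $\beta$ growing like any positive power of $n$.

1. We prove that the expected gaps of the MVP and WSU are asymptotic to $\kappa(1+\gamma)/\beta^2$ and $\kappa\gamma/\beta^2$, with explicit $\kappa$ and $\gamma$. When $\beta$ is polynomially smaller than $n$, these formulas also hold in probability.
2. We show that $\gamma\to1$ for the generator of Steimle et al., for all numbers of actions and models and every horizon of at least three. An entropy inequality gives $\gamma\ge1$ whenever the base dynamics start in steady state.
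3. We prove that one iteration of the coordinate ascent method of Su and Petrik (2023) has expected gap $o(\beta^{-2})$. It is exactly optimal with high probability when $\beta$ is polynomially larger than $n^{4/5}$.

We also compute the expected value of perfect information and show that WSU has no comparable worst-case guarantee.

### 1.3. Organization of the paper

Section 2 reviews the heuristics and earlier work, and Section 3 defines the random instances. Section 4 analyzes the two heuristics, and Section 5 treats the additional pass. Section 6 specializes the results to the original generator, and Section 7 concludes. Proofs are in Appendix A.

## 2. Background and literature review

### 2.1. Multi-model Markov decision processes

An MMDP has states $\mathcal S=\{1,\dots,n\}$, $A$ actions, $T$ decision epochs, and $M$ models with weights $\lambda_m$. The weights are equal unless stated otherwise, and we write $\langle f^m\rangle=M^{-1}\sum_m f^m$. Model $m$ has transition probabilities $P^m(y|s,a)$, which form the row vector $P^m(s,a)$.

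All policies are Markov and deterministic. Randomization does not improve the best Markov value (Steimle et al. 2021, Proposition 5). For a policy $\pi$ in model $m$, let $v^m(\pi)$ be the expected total reward. Let $Q_t^{m,\pi}(s,a)$ be the value of taking action $a$ in state $s$ at epoch $t$ and following $\pi$ afterwards. Let $x_t^{m,\pi}(s)$ be $n$ times the probability of occupying $s$ at epoch $t$. The objective is
$$W^*=\max_\pi W(\pi),\qquad W(\pi)=\langle v^m(\pi)\rangle .$$

The *MVP policy* $\bar\pi$ is obtained by backward induction in the MDP with averaged rewards and kernel $\bar P=\langle P^m\rangle$. The *WSU policy* $\hat\pi$ is defined for $t=T,\dots,1$ by
$$\hat\pi_t(s)\in\arg\max_a\ \langle Q_t^{m,\hat\pi}(s,a)\rangle .$$
Ties are broken by a fixed order on the actions. The *expected value of perfect information* is $\mathrm{EVPI}=\langle\max_\pi v^m(\pi)\rangle-W^*$.

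### 2.2. Performance guarantees and related work

Steimle et al. (2021) and Buchholz and Scheftelowitsch (2019) prove NP-hardness for finite and infinite horizons, respectively. The work closest to ours is that of Su and Petrik (2023). They observe that WSU uses prior weights where weights conditional on the current state are needed, and their coordinate ascent method supplies those weights. They prove that its iterations never decrease $W$ and that it terminates at a local maximum, but they do not bound its distance from $W^*$. Recent approximation results for multiple environments, such as Bordais and Raskin (2026), concern history-dependent policies.

Another stream of research treats parameter error as a perturbation. Mannor et al. (2007) give second-order approximations to the bias and variance of the value of a fixed policy. Delage and Mannor (2010) optimize such approximations under Dirichlet uncertainty. Mastin and Jaillet (2012) bound losses in terms of the total variation error of the rows. In our setting the state space grows, and rows can be far apart in total variation. To our knowledge, the asymptotic optimality gap of an MMDP heuristic on random instances has not been determined before.

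Our proofs borrow several standard ideas. Random objective coefficients make near ties rare (Beier and Vöcking 2006). When near ties are rare, decision loss is of higher order than score error (Audibert and Tsybakov 2007). We also use decoupling (de la Peña and Giné 1999) and the stochastic domination notation of Erdős, Knowles, and Yau (2013).

## 3. Random multi-model Markov decision processes

Fix $A\ge2$, $M\ge2$, $T\ge3$, and $K\ge1$.

**Definition 1 (Regular base).** A base consists of a transition kernel $p(y|s,a)$ and an initial distribution $\mu_1$. Let $S_1,S_2,\dots$ be the Markov chain with initial distribution $\mu_1$ and kernel $\tilde p(y|s)=A^{-1}\sum_a p(y|s,a)$. Let $\mu_t$ be the law of $S_t$. The base is *regular* if
$$p(y|s,a)\le K/n\quad\text{and}\quad 1/K\le n\mu_t(s)\le K\qquad\text{for all } y,s,a \text{ and } t\le T .$$

**Definition 2 (Random MMDP).** The rewards $r(s,a)$ are uniform on $[0,1]$ and shared by all models, and terminal rewards are zero. Every model starts from $\mu_1$. All rows $P^m(s,a)$ are generated by one of two schemes:

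- Each row is drawn from the Dirichlet distribution with parameter $\beta p(\cdot|s,a)$.
- Each row is the empirical distribution of $\beta$ samples from $p(\cdot|s,a)$.

All rewards and rows are independent. They are drawn once and used at every epoch.

The first scheme follows Steimle et al. (2021, §6.1.1). The second describes $M$ independent studies of equal size. Throughout, we fix $\delta\in(0,1)$ and let $n\to\infty$ with
$$n^{\delta}\le\beta\le n^{1/\delta}.$$
All limits are uniform over regular bases and over $\beta$ in this range.

The results involve three quantities:
$$\nu=\frac{A}{(A+1)^2(A+2)},\qquad \kappa=\frac{(T-2)(M-1)A\nu}{2M^2},\qquad \gamma=\frac1{T-2}\sum_{t=2}^{T-1}\mathbb E\left[\frac{\mu_{t-1}(S_{t-1})}{\mu_t(S_t)}\right].\tag{1}$$
Here $\nu$ is the variance of the largest of $A$ independent uniform variables. Only $\gamma$ depends on the base, and $K^{-2}\le\gamma\le K^2$.

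## 4. Analysis of the heuristics

We first consider arbitrary instances and then random ones. Table 1 summarizes the results for random instances.

**Table 1.** Expected values to leading order.

| Quantity | Regular base | Generator of Section 6 |
|---|---|---|
| Gap of the MVP | $\kappa(1+\gamma)/\beta^2$ | $2\kappa/\beta^2$ |
| Gap of WSU | $\kappa\gamma/\beta^2$ | $\kappa/\beta^2$ |
| Gap after one reweighted pass | $o(\beta^{-2})$ | $o(\beta^{-2})$ |
| EVPI | $(T-1)(M-1)A\nu/(2M\beta)$ | the same |

### 4.1. The worst case

Consider two models with optimal policies $\pi^1$ and $\pi^2$. Proposition 10 of Steimle et al. states that
$$W^*-W(\hat\pi)\le\lambda_1\big(v^1(\pi^1)-v^1(\pi^2)\big)+\lambda_2\big(v^2(\pi^2)-v^2(\pi^1)\big).\tag{2}$$
It rests on their Lemma 1, which states that $v^m(\hat\pi)$ is nondecreasing in $\lambda_m$. Neither statement holds in general.

**Proposition 1.** *There is a two-model MMDP with $T=3$, nonnegative rewards, and equal weights in which $W(\hat\pi)=0$, $W(\bar\pi)=W^*=1/2$, and the right side of (2) is zero. In this MMDP, raising $\lambda_1$ from $1/4$ to $1/2$ lowers $v^1(\hat\pi)$.*

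### 4.2. Random instances

The following is our main result.

**Theorem 1.** *For a random MMDP with a regular base,*
$$\beta^2\,\mathbb E[W^*-W(\bar\pi)]=\kappa(1+\gamma)+o(1),\qquad \beta^2\,\mathbb E[W^*-W(\hat\pi)]=\kappa\gamma+o(1).$$
*If $\beta\le n^{1-\delta}$, both equations also hold without the expectations, with errors that tend to zero in probability.*

The gain of WSU over the MVP is therefore $\kappa/\beta^2$ to leading order, whatever the base. The share of the gap that it closes is asymptotically $1/(1+\gamma)$. Let $H$ denote Shannon entropy.

**Corollary 1.** *We have*
$$\gamma\ge\exp\left(\frac{H(\mu_{T-1})-H(\mu_1)}{T-2}\right)\ge K^{-1/(T-2)} .$$
*If $\mu_1$ is stationary for $\tilde p$, then $1/(1+\gamma)\le1/2$. If $\tilde p$ is also irreducible, equality holds exactly when $\mu_1$ is uniform.*

The share can be much smaller than one half. For example, if every base row equals $\mu_1$, then $\gamma=n\sum_s\mu_1(s)^2$.

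The idea behind Theorem 1 is as follows. The MVP treats the model as if it were redrawn at every epoch. To leading order, it omits the covariance across models of two consecutive transitions. Each such covariance depends on two decisions. WSU accounts for it when making the earlier decision, but by then the later decision has already been fixed without it. The two decisions contribute to the gap in the ratio $1:\gamma$, and they contribute equally when the occupancy is uniform.

### 4.3. The value of perfect information

**Proposition 2.** *For a random MMDP with a regular base,*
$$\beta\,\mathbb E[\mathrm{EVPI}]=\frac{(T-1)(M-1)A\nu}{2M}+o(1).$$

Steimle et al. use the computable quantity $\langle\max_\pi v^m(\pi)\rangle-W(\hat\pi)$ to bound both the EVPI and the error of WSU. In expectation, it is asymptotically exact for the first purpose. For the second, it is too large by a factor of order $\beta$.

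## 5. Solution methods

The part of the gap that WSU misses depends on how the DM arrived at the current state. Procedure 1 supplies this information. It is one iteration of the method of Su and Petrik (2023), started from WSU, and it takes $O(TMAn^2)$ operations.

**Procedure 1 (One reweighted pass).**

1. Compute the WSU policy $\hat\pi$.
2. Compute $x_t^{m,\hat\pi}$ for all $m$ and $t$ by forward recursion.
3. For $t=T,\dots,1$ and each $s$, choose $\pi_t^+(s)\in\arg\max_a\langle x_t^{m,\hat\pi}(s)\,Q_t^{m,\pi^+}(s,a)\rangle$.

**Proposition 3.** *For a random MMDP with a regular base, $\mathbb E[W^*-W(\pi^+)]=o(\beta^{-2})$. If $\beta\ge n^{4/5+\delta}$, then $\pi^+$ is the unique optimal policy with probability tending to one.*

In particular, for $n^{4/5+\delta}\le\beta\le n^{1-\delta}$, with high probability both heuristics are suboptimal and Procedure 1 is exactly optimal.

## 6. Case study: the original test generator

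Steimle et al. take $\mu_1$ to be uniform. They obtain each base row by normalizing $n$ independent uniform variables.

**Corollary 2.** *For this random base,*
$$\frac{\mathbb E[W^*-W(\hat\pi)]}{\mathbb E[W^*-W(\bar\pi)]}\longrightarrow\frac12 .$$
*If $\beta\le n^{1-\delta}$, the ratio of the gaps themselves tends to $1/2$ in probability.*

The reported ratio is $0.53/1.17\approx0.45$. This agreement is only suggestive. Those experiments used small instances, a solver tolerance of 1%, and a scaling of $\beta$ that we do not model. They also showed no clear trend in $\beta$, so they do not confirm the rate in Theorem 1.

## 7. Conclusions

We asked how much of the loss from averaging is recovered by WSU. On large random instances the share is $1/(1+\gamma)$, which is one half for the original generator. The remainder comes from ignoring what the current state reveals about the model, and one reweighted pass recovers it to leading order.

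The analysis has limitations. It keeps $A$, $M$, and $T$ fixed, uses equal weights and independent uniform rewards, and requires a diffuse base. It therefore does not cover disease models with absorbing states. We also leave open the case in which $\beta$ stays fixed as $n$ grows.

## Appendix A: Proofs

### A.1. The counterexample

**Proof of Proposition 1.** The states are $s_1,s_2,s_3$ and an absorbing state $o$. Rewards are listed as pairs for the two models, and unlisted rewards are zero.

- At epoch 1, both models start in $s_1$. Model 1 moves to $s_2$, and model 2 moves to $o$.
- At epoch 2 in $s_2$, the action *stop* pays $(0,2)$ and leads to $o$. The action *go* pays $(1,0)$, and leads to $o$ in model 1 and to $s_3$ in model 2.
- At epoch 3 in $s_3$, the two actions pay $(0,3)$ and $(4,0)$.

Every policy has $v^2=0$. It has $v^1=1$ if it chooses *go*, and $v^1=0$ otherwise. Backward induction chooses *go* in model 1 (as $1>0$), in model 2 (as $3>2$), and in the MVP (as $3/2>1$). Hence $W(\bar\pi)=W^*=1/2$, and the right side of (2) is zero.

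With equal weights, WSU chooses $(4,0)$ in $s_3$. It then compares $(1,0)$ with $(0,2)$ in $s_2$ and stops. With $\lambda_1=1/4$, it chooses $(0,3)$ in $s_3$, compares $(1,3)$ with $(0,2)$, and goes. □

### A.2. Notation and concentration

Set $\epsilon^2=1/(\beta+1)$ for Dirichlet rows and $\epsilon^2=1/\beta$ for empirical rows. Define
$$\theta=\epsilon+n^{-1/2},\quad h=\epsilon^2\theta^{-1/4},\quad \chi_t=n\mu_t,\quad N^m=P^m-p,\quad D^m=P^m-\bar P=N^m-\langle N^m\rangle .$$
Both $\epsilon$ and $\theta$ lie between fixed negative powers of $n$, and $h\le\epsilon\theta^{3/4}$. Kernels are $nA\times n$ matrices. For a decision rule $d$, the subscript in $P^m_d$ selects the $n$ rows $(s,d(s))$. The norm $\|\cdot\|$ is the spectral norm. Constants $C,c>0$ depend only on $A,M,T,K,\delta$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\eta Y$ w.o.p. for every $\eta>0$, uniformly in all indices. For vectors, this is meant entrywise. These bounds survive union bounds over polynomially many indices. Note that $X\prec\epsilon^2$ implies $|X|=o(h)$ w.o.p.

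All variables that we estimate are bounded by a power of $n$. Thus, when $Y$ is a product of powers of $\epsilon$, $\theta$, and $n$, the relation $X\prec Y$ is equivalent to $\mathbb E|X|^k\le n^{o(1)}Y^k$ for every $k$. It therefore survives expectations and averages over deterministic index sets of any size.

Rosenthal's (1970) inequality for independent centered variables states that
$$\mathbb E\Big|\sum X_i\Big|^k\le C_k\Big[\Big(\sum\mathbb EX_i^2\Big)^{k/2}+\sum\mathbb E|X_i|^k\Big],\qquad k\ge2 .$$
For $O(n)$ such variables with $X_i\prec Y$, it gives
$$\sum X_i\prec\Big(\sum\mathbb EX_i^2\Big)^{1/2}+Y.\tag{3}$$

A sampled row $X$ with mean $q$ satisfies, for every vector $f$ independent of $X$,
$$\operatorname{Cov}(X)=\epsilon^2(\operatorname{diag}q-q^\top q),\qquad (X-q)f\prec\epsilon\Big(\sum_yq_yf_y^2\Big)^{1/2}+\epsilon^2\|f\|_\infty .\tag{4}$$
For empirical rows, the second statement is Bernstein's inequality. For Dirichlet rows, write $X_y=G_y/\sum_zG_z$ with independent gamma variables of shapes $\beta q_y$. They satisfy $\log\mathbb Ee^{\tau(G_y-\beta q_y)}\le\beta q_y\tau^2$ for $|\tau|\le1/2$. Apply Chernoff's bound to $\sum_y(G_y-\beta q_y)(f_y-qf)$ and to $\sum_yG_y$.

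For policies $\pi$ and $\pi'$, put $\Delta_u^m(y)=Q_u^{m,\pi'}(y,\pi_u(y))-Q_u^{m,\pi'}(y,\pi'_u(y))$. Telescoping gives
$$n\big(v^m(\pi)-v^m(\pi')\big)=\sum_{u,y}x_u^{m,\pi}(y)\Delta_u^m(y),\tag{5}$$
$$Q_t^{m,\pi}-Q_t^{m,\pi'}=\sum_{u>t}P^mP^m_{\pi_{t+1}}\cdots P^m_{\pi_{u-1}}\Delta_u^m,\tag{6}$$
$$x_t^{m,\pi}-x_t^{m,\pi'}=\sum_{u<t}x_u^{m,\pi'}\big(P^m_{\pi_u}-P^m_{\pi'_u}\big)P^m_{\pi_{u+1}}\cdots P^m_{\pi_{t-1}}.\tag{7}$$
Identity (5) is the performance difference lemma (Kakade and Langford 2002).

**Lemma 1.**

(a) *The entries of $P^m$ are $\prec\theta^2$. The entries of $N^m$ and $D^m$ are $\prec\epsilon\theta$.*

(b) *W.o.p., the column sums of $P^m$ are at most $C$. Hence $\|P^m\|\le C$, and $x_t^{m,\pi}\le C$ for all $\pi$.*

(c) *The absolute row and column sums of $N^m$ and $D^m$ are $\prec\epsilon/\theta$.*

(d) *$\|N^m\|\prec\epsilon$ and $\|D^m\|\prec\epsilon$.*

**Proof.** Part (a) follows from (4). By (3), each column sum of $N^m$ is $\prec\epsilon$. This gives (b), since the squared spectral norm is at most the product of the largest absolute row and column sums. The sums in (c) are $\prec\min(1,n\epsilon\theta)\le4\epsilon/\theta$.

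For (d), let $N_i$ be the rows of $N^m$. Parts (a) and (c) give $\|N_i\|_2^2\prec\epsilon^2$, and (4) gives $\|\sum_i\mathbb EN_i^\top N_i\|\le AK\epsilon^2$. We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1). If $Y_i$ are independent positive semidefinite $n\times n$ matrices with $\|Y_i\|\le L$ and $\|\sum\mathbb EY_i\|\le L$, then
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge kL\Big)\le n(e/k)^k\qquad(k\ge e).$$
Take $L=n^\eta\epsilon^2$, $k=n^\eta$, and $Y_i=N_i^\top N_i\mathbf 1\{\|N_i\|_2^2\le L\}$. □

### A.3. The mean value problem

Let $\bar Q_t$ and $\bar v_t$ be the optimal action values and state values of the MVP, with $\bar v_{T+1}=0$. Let $\bar x_t$ be the scaled occupancy of $\bar\pi$ under $\bar P$. Let $\mathcal K(\tau)$ be the set of states $s$ at which, for some $t$, two of the numbers $\bar Q_t(s,\cdot)$ are within $\tau$ of each other.

For fixed kernels, $\bar Q_t(s,a)-r(s,a)$ is a maximum of linear functions of $r$. Their coefficients are expected numbers of later visits. Therefore
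$$r\mapsto\bar Q_t(s,a)-r(s,a)\ \text{ is $L$-Lipschitz for }\|\cdot\|_1,\qquad L=T\max\bar P\prec\theta^2.\tag{8}$$

**Lemma 2 (Near ties).** *Let $\tau\ge\epsilon^2$ be deterministic. Then $\mathbb E|\mathcal K(\tau)|\le Cn\tau$. If $w\ge0$ is a vector that depends only on the kernels, then*
$$\sum_{s\in\mathcal K(\tau)}w(s)\prec\tau\|w\|_1+\|w\|_\infty .$$

**Proof.** Fix an integer $j$ and condition on kernels with $4jL\le1$, which holds w.o.p. Take $k\le j$ distinct states $s_i$, epochs $t_i$, and pairs of distinct actions $a_i,b_i$. Fix all rewards except the $k$ numbers $r(s_i,a_i)$.

Consider the map from these numbers to the differences $\bar Q_{t_i}(s_i,a_i)-\bar Q_{t_i}(s_i,b_i)$. By (8), it is the identity plus a map that is $1/2$-Lipschitz in the sup norm. The preimage of $[-\tau,\tau]^k$ thus has diameter at most $4\tau$. A union bound gives
$$\mathbb P\big(s_1,\dots,s_k\in\mathcal K(\tau)\mid\text{kernels}\big)\le(4TA^2\tau)^k .$$
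The case $k=1$ gives the first claim. Expanding the $j$th power of the weighted sum and grouping equal indices bounds its conditional $j$th moment by $C_j(\tau\|w\|_1+\|w\|_\infty)^j$. Markov's inequality gives the second claim. □

Put $\rho(s)=\max_ar(s,a)$, $g(s)=\arg\max_ar(s,a)$, and $c_t=(T-t)A/(A+1)$. Define
$$\alpha_t^m(s,a)=\mathbf 1\{t<T\}\,D^m(s,a)\rho,\qquad \xi_t^m(s)=\sum_z\chi_{t-1}(z)D^m(s|z,g(z)),$$
with $\xi_1^m=0$. The two corrections to the MVP are
$$F_t(s,a)=\Big\langle\sum_yD^m(y|s,a)\,\alpha_{t+1}^m(y,g(y))\Big\rangle,\qquad B_t(s,a)=\frac{\langle\xi_t^m(s)\,\alpha_t^m(s,a)\rangle}{\chi_t(s)}.\tag{9}$$
The term $F_t$ pairs the current transition with the following one, and $B_t$ pairs it with the one before.

We have $\langle\alpha_t^m\rangle=\langle\xi_t^m\rangle=0$. By (3) and (4), $\alpha_t^m,\xi_t^m\prec\epsilon$ and $F_t,B_t\prec\epsilon^2$. For $F_t$, remove the term $y=s$, which is $\prec\epsilon^2\theta$, and apply (4) to the rows at $s$.

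**Lemma 3.** *We have*
$$\bar Q_t=r+c_t+O_\prec(\theta),\qquad \bar x_t=\chi_t+O_\prec(\theta),\qquad D^m\bar v_{t+1}=\alpha_t^m+O_\prec(\epsilon\theta).$$
*Moreover, let $\mathcal E=\{s:\bar\pi_t(s)\ne g(s)\text{ for some }t\}$. For $w$ as in Lemma 2,*
$$\sum_{s\in\mathcal E}w(s)\prec\theta\|w\|_1+\|w\|_\infty.\tag{10}$$

**Proof.** By (4) and Hoeffding's inequality, $\bar P\rho=A/(A+1)+O_\prec(\theta)$. The first estimate follows by backward induction. It implies $\mathcal E\subseteq\mathcal K(n^\eta\theta)$ w.o.p. for every $\eta>0$, which gives (10).

For the second estimate, use induction on $\bar x_{t+1}(y)=\sum_z\bar x_t(z)\bar P(y|z,\bar\pi_t(z))$. Replace, in order, $\bar x_t$ by $\chi_t$, $\bar\pi_t$ by $g$, $\bar P$ by $p$, and $p_g$ by $\tilde p$. Each replacement costs $O_\prec(\theta)$, by Lemma 1(b), (10), (3), and Hoeffding's inequality, respectively.

The third estimate is trivial for $t=T$. For $t<T$, fix $s$ and let $v'_t$ be the optimal values when the rows of $\bar P$ at $s$ are replaced by base rows. Then $v'$ is independent of the sampled rows at $s$. The first argument gives $v'_{t+1}=\rho+c_{t+1}+O_\prec(\theta)$, so by (4),
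$$D^m(s,a)v'_{t+1}=\alpha_t^m(s,a)+O_\prec(\epsilon\theta).$$
By Lemma 1(b), $\|\bar v_u-v'_u\|_1\le T+C\|\bar v_{u+1}-v'_{u+1}\|_1$ for all $u$ w.o.p., so these norms are bounded. By Lemma 1(a), replacing $v'_{t+1}$ by $\bar v_{t+1}$ costs $O_\prec(\epsilon\theta)$. □

### A.4. Expansion around the mean value policy

Call a policy $\pi$ *local* if $\bar Q_t(s,\pi_t(s))\ge\bar v_t(s)-h$ for all $t$ and $s$. A local policy agrees with $\bar\pi$ outside $\mathcal K:=\mathcal K(h)$.

**Lemma 4.** *Simultaneously for all local policies $\pi$,*
$$Q_t^{m,\pi}=\bar Q_t+\alpha_t^m+O_\prec(\epsilon\theta),\qquad \langle Q_t^{m,\pi}\rangle=\bar Q_t+F_t+O_\prec(\epsilon^2\sqrt\theta),$$
$$x_t^{m,\pi}-\langle x_t^{m,\pi}\rangle=\xi_t^m+O_\prec(\epsilon\sqrt\theta),\qquad \langle x_t^{m,\pi}\rangle=\chi_t+O_\prec(\theta).$$

**Proof.** Steps 1–4 treat $\pi=\bar\pi$, and Step 5 treats the other local policies.

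*Step 1: Exact expansions.* Generate the instance by first drawing all rows and rewards. Then, independently at each state, permute the model labels of the rows uniformly at random. This leaves the distribution unchanged. The quantities $\bar P,\bar\pi,\bar v,\bar x,g$ do not depend on the permutations. Given the first stage, the rows of $D^m$ at different states are independent and centered. In Steps 2–4, Hoeffding's inequality is applied to the permutations, conditional on the first stage.

Abbreviate $P^m_{\bar\pi_u}$ and $D^m_{\bar\pi_u}$ to $P^m_u$ and $D^m_u$. Put $f_u^m=D_u^m\bar v_{u+1}$, which is $\prec\epsilon$ by Lemma 3. Telescoping gives
$$Q_t^{m,\bar\pi}-\bar Q_t=D^m\bar v_{t+1}+\sum_{u>t}P^mP^m_{t+1}\cdots P^m_{u-1}f_u^m,\tag{11}$$
$$x_t^{m,\bar\pi}-\bar x_t=\sum_{u<t}\bar x_uD_u^mP^m_{u+1}\cdots P^m_{t-1}.\tag{12}$$

Average (11) over $m$. Because $\langle f_u^m\rangle=0$, we may subtract from each matrix product the corresponding product formed from $\bar P$, and telescope the difference. Thus, for $t<T$, $\langle Q_t^{m,\bar\pi}\rangle-\bar Q_t$ equals $\langle D^mf_{t+1}^m\rangle$ plus boundedly many terms $\langle X_1\cdots X_jf_u^m\rangle$ with $j\ge2$. In each term exactly one factor is taken from $D^m$. The earlier factors are taken from $\bar P$ and the later ones from $P^m$.

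*Step 2: The remainders in (11).* Let $Y=(X_1\cdots X_jf_u^m)(s,a)$. We claim that $Y\prec b$, where $b=\epsilon\theta$ for the terms of the sum in (11), and $b=\epsilon^2\theta$ for the terms with $j\ge2$ just described.

Expand $Y$ as a sum over paths $s=z_0,z_1,\dots,z_j$. For the paths with $z_i=z_k$, where $i<k$, bound $|X_k|$ by its largest entry and every other factor by its largest absolute row sum. By Lemma 1(a,c), their total absolute weight is $\prec\epsilon\theta^2$ in the first case and $\prec(\epsilon/\theta)\epsilon\theta^2$ in the second. Both bounds are at most $b$.

For $J\subseteq\mathcal S$, let $Y_J$ be the sum over paths with $z_j\in J$ and $z_0,\dots,z_{j-1}\notin J$. A path with distinct vertices is counted for a fraction $2^{-j-1}$ of all sets $J$. Hence $Y$ is $2^{j+1}$ times the average of $Y_J$, up to $O_\prec(b)$. It suffices to bound $Y_J$ uniformly over fixed $J\not\ni s$.

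Let $\Pi$ be the coordinate projection onto $\mathcal S\setminus J$. Then
$$Y_J=\sum_{z\in J}w(z)f_u^m(z),\qquad w=X_1(s,a)\,\Pi X_2\cdots\Pi X_j .$$
The vector $w$ does not depend on the permutations in $J$, so Hoeffding's inequality gives $Y_J\prec\epsilon\|w\|_2$. If $X_1\ne D^m$, then $\|X_1(s,a)\|_2\prec\theta$, and Lemma 1(b,d) proves the claim.

If $X_1=D^m$, write $X_2=p_{\bar\pi_{t+1}}+N^m_{\bar\pi_{t+1}}$. The second summand contributes $O_\prec(\epsilon^2)$ to $\|w\|_2$. By (4), each entry of $D^m(s,a)\Pi p_g$ is $\prec\epsilon/n$. Replacing $g$ by $\bar\pi_{t+1}$ changes an entry by at most
$$\frac Kn\sum_{y\in\mathcal E}|D^m(y|s,a)|\prec\frac\epsilon n,$$
by (10) and Lemma 1(c). Hence $\|w\|_2\prec\epsilon^2+\epsilon n^{-1/2}=\epsilon\theta$, as required.

*Step 3: The remainders in (12).* Consider the entry at $s$ of a term with $u\le t-2$, and expand it over paths ending at $s$. Using column sums in place of row sums, the paths with a repeated vertex contribute $O_\prec((\epsilon/\theta)\theta^2)=O_\prec(\epsilon\theta)$.

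Decouple as in Step 2, now placing the first vertex in $J$ and all other vertices outside $J$. The resulting sum is
$$\sum_{z\in J}\bar x_u(z)(D_u^mw)(z),\qquad w=\Pi P^m_{u+1}\cdots\Pi P^m_{t-1}e_s,$$
where $e_s$ is the unit vector at $s$. Lemma 1(a,b) gives $\|w\|_2\prec\theta$. By Hoeffding's inequality, the sum is $\prec\sum_{m'}\|D^{m'}w\|_2\prec\epsilon\theta$.

*Step 4: The leading terms.* By (10) and Lemma 1, the squared entries of a row or column of $D^m$ sum to $O_\prec(\epsilon^2)$ in total, and to $O_\prec(\epsilon^2\theta)$ over the states of $\mathcal E$. Consider
$$\sum_yD^m(y|s,a)\big[f_{t+1}^m(y)-\alpha_{t+1}^m(y,g(y))\big].$$
The brackets are conditionally independent and centered. By Lemma 3, they are $\prec\epsilon\theta$ outside $\mathcal E$ and $\prec\epsilon$ on $\mathcal E$. Remove the term $y=s$, which is $\prec\epsilon^2\theta$, and condition on the permutation at $s$. Hoeffding's inequality bounds the sum by $O_\prec(\epsilon^2\sqrt\theta)$.

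In the same way, using $\bar x_{t-1}=\chi_{t-1}+O_\prec(\theta)$,
$$\sum_z\big[\bar x_{t-1}(z)D^m(s|z,\bar\pi_{t-1}(z))-\chi_{t-1}(z)D^m(s|z,g(z))\big]\prec\epsilon\sqrt\theta .$$
Thus $x_t^{m,\bar\pi}=\bar x_t+\xi_t^m+O_\prec(\epsilon\sqrt\theta)$. Together with Lemma 3, this proves all four estimates for $\bar\pi$.

*Step 5: Local policies.* Define the $n\times n$ matrices
$$\mathsf P(z,y)=\sum_{m,a}P^m(y|z,a),\qquad \mathsf D(z,y)=\sum_{m,a}|D^m(y|z,a)| .$$
They depend only on the kernels. For every rule $d$, $\mathsf P$ dominates $P_d^m$ and $\bar P_d$ entrywise, and $\mathsf D$ dominates $|D_d^m|$.

Take a nonempty product of at most $T$ of these two matrices. Its row and column sums are bounded w.o.p. Its entries are $\prec\theta^2$, and they are $\prec\epsilon\theta$ if it contains $\mathsf D$. By Lemma 2, the sum over $\mathcal K$ of any of its rows or columns is
$$\prec h+\theta^2\prec\theta\ \text{ in general},\qquad \prec h+\epsilon\theta\prec\epsilon\theta^{3/4}\ \text{ if it contains }\mathsf D.\tag{13}$$

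Apply (6) with $\pi$ local and $\pi'=\bar\pi$. The vector $\Delta_u^m$ is supported on $\mathcal K$. The estimates for $\bar\pi$ give $\Delta_u^m\prec\epsilon$ and $\langle\Delta_u^m\rangle\prec h$. By (13), the right side of (6) is $\prec\epsilon\theta$. To bound its average over $m$, replace the factors $P^m$ by $\bar P$ one at a time. This costs $O_\prec(\epsilon^2\theta^{3/4})$, and what remains has average $\prec\theta h=\epsilon^2\theta^{3/4}$.

In (7), the rows of $P^m_{\pi_u}-P^m_{\bar\pi_u}$ vanish outside $\mathcal K$, so the right side is $\prec\theta$. Replace $x_u^{m,\bar\pi}$ by $\bar x_u$ and each $P^m$ by $\bar P$. By (13), this costs $O_\prec(\epsilon\theta^{3/4})$, and what remains does not depend on $m$. These bounds use events that do not depend on $\pi$, so they hold simultaneously. □

### A.5. Locating the optimum

Define the corrected score and the loss of a policy against it:
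$$\Gamma_t=\bar Q_t+F_t+B_t,\qquad \ell_t^\pi(s)=\max_a\Gamma_t(s,a)-\Gamma_t(s,\pi_t(s)).$$

**Lemma 5.** *W.o.p., $\hat\pi$, $\pi^+$, and every optimal policy $\pi^*$ are local. Up to an error $O_\prec(\epsilon^2\sqrt\theta)$, the action $\hat\pi_t(s)$ maximizes $(\bar Q_t+F_t)(s,\cdot)$, and the actions $\pi_t^+(s)$ and $\pi_t^*(s)$ maximize $\Gamma_t(s,\cdot)$. For $\pi\in\{\bar\pi,\hat\pi,\pi^+\}$,*
$$\mathbb E\,\Big|W^*-W(\pi)-\sum_{t,s}\mu_t(s)\,\ell_t^\pi(s)\Big|=o(\epsilon^4).\tag{14}$$

**Proof.** For any two local policies $\pi$ and $\pi'$, write the average of a product as the product of the averages plus a covariance. Lemma 4 then gives
$$\langle x_t^{m,\pi'}(s)\,Q_t^{m,\pi}(s,a)\rangle=\langle x_t^{m,\pi'}(s)\rangle\big[\Gamma_t(s,a)+O_\prec(\epsilon^2\sqrt\theta)\big].\tag{15}$$

*The computed policies.* The values $Q_t^{m,\pi}$ depend only on the rules after epoch $t$. If these rules of $\hat\pi$ are local, Lemma 4 shows that $\hat\pi_t$ maximizes $\bar Q_t+F_t$ up to the stated error. Since $F_t\prec\epsilon^2$, this rule is also local. Backward induction proves the claim for $\hat\pi$. The same induction, using (15) with $\pi'=\hat\pi$, proves it for $\pi^+$.

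*Optimal policies are local.* Let $\pi$ be any policy that is not local. Let $I$ be the set of pairs $(t,s)$ at which locality fails, and put $k=|I|$. Form a local policy $\pi'$ by using $\bar\pi$ on $I$ and $\pi$ elsewhere. In (5), $\Delta^m$ vanishes outside $I$. On $I$, Lemma 4 gives $\langle\Delta^m\rangle\le-h/2$ w.o.p. and $\Delta^m-\langle\Delta^m\rangle\prec\epsilon$. Hence
$$n\big(W(\pi)-W(\pi')\big)\le-\frac h2\sum_I\langle x^{m,\pi}\rangle+O_\prec(\epsilon)\sum_I\Big\langle\big|x^{m,\pi}-\langle x^{m,\pi}\rangle\big|\Big\rangle.\tag{16}$$

In each model, the two policies have the same probability of ever visiting $I$, and a trajectory visits $I$ at most $T$ times. Therefore, w.o.p.,
$$\sum_I\langle x^{m,\pi}\rangle\ge\frac1T\sum_I\langle x^{m,\pi'}\rangle\ge ck .$$

To bound the last sum in (16), use (7). At most $k$ coordinates of $x_u^{m,\pi'}$ enter each term. They are bounded, and they differ from their averages over $m$ by $O_\prec(\epsilon)$. Replace them by these averages, and replace each $P^m$ by $\bar P$. By Lemma 1(b,d), this changes the right side of (7) by $O_\prec(\epsilon\sqrt k)$ in Euclidean norm, and the result does not depend on $m$. The Cauchy–Schwarz inequality and Lemma 4 now show that the last sum in (16) is $\prec\epsilon k$.

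The right side of (16) is thus at most $k(-ch+O_\prec(\epsilon^2))$, simultaneously for all $\pi$. This is negative w.o.p., so $\pi$ is not optimal.

*The gap.* No change at a single pair $(t,s)$ improves $\pi^*$. By (5), $\pi_t^*(s)$ therefore maximizes $\langle x_t^{m,\pi^*}(s)Q_t^{m,\pi^*}(s,\cdot)\rangle$. By (15), it maximizes $\Gamma_t(s,\cdot)$ up to the stated error. For local $\pi$, (5) and (15) give
$$n\big(W^*-W(\pi)\big)=\sum_t\sum_{s\in\mathcal K}\langle x_t^{m,\pi^*}(s)\rangle\big[\ell_t^\pi(s)+O_\prec(\epsilon^2\sqrt\theta)\big].$$
W.o.p., $\ell_t^\pi$ is at most $2h$ and vanishes outside $\mathcal K$. Replacing $\langle x_t^{m,\pi^*}\rangle$ by $\chi_t$ costs $O_\prec(\theta h)$ per term. By Lemma 2, the left side of (14) is at most
$$n^{o(1)}\epsilon^2\sqrt\theta\,h=n^{o(1)}\epsilon^4\theta^{1/4}=o(\epsilon^4).\qquad\square$$

### A.6. The leading constants

For $q,z\in\mathbb R^A$, let $b$ be the index of the largest coordinate of $q$. Define
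$$\ell(q;z)=\max_a(q_a+z_a)-(q_b+z_b),\qquad \Psi(z)=\frac1{2(A-1)}\sum_{a<a'}(z_a-z_{a'})^2 .$$

**Lemma 6.** *Let $k\in\{1,2\}$, and let $U$ be uniform on $[0,1]^{kA}$. Let $(q^1,\dots,q^k)=U+e(U)$, where $e$ is bounded by $\tau$ and $\tau$-Lipschitz in the sup norm. Let $z^1,\dots,z^k$ be fixed vectors with $\|z^i\|_\infty\le\zeta\le\tau$. If $\tau$ is sufficiently small, then $(q^1,\dots,q^k)$ has density at most 2, and*
$$\mathbb E\prod_i\ell(q^i;z^i)=\prod_i\Psi(z^i)+O(\tau\zeta^{2k}).$$

**Proof.** We first integrate $\ell(\cdot\,;z)$ over $[0,1]^A$. The set on which two other coordinates are within $2\zeta$ of the largest has volume $O(\zeta^2)$. Outside this set,
$$\ell(q;z)=\sum_{a\ne b}\mathbf 1\{q_b\text{ is largest}\}\,\big(z_a-z_b-(q_b-q_a)\big)_+ ,$$
and on it both sides are $O(\zeta)$. Given $q_b=y\ge2\zeta$, the term $(a,b)$ integrates to $\frac12(z_a-z_b)_+^2\,y^{A-2}$. The integral of $\ell$ is therefore $\Psi(z)+O(\zeta^3)$. By translation and scaling, the integral over $[\tau,1-\tau]^A$ or $[-\tau,1+\tau]^A$ is $\Psi(z)+O(\tau\zeta^2)$.

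Extend $e$ to $\mathbb R^{kA}$ by composing it with the coordinatewise projection onto the cube. By the contraction principle, $U\mapsto U+e(U)$ is a bijection. It changes distances by factors in $[1-\tau,1+\tau]$, and hence changes volumes by a factor $1+O(\tau)$. The image of the unit cube contains $[\tau,1-\tau]^{kA}$ and is contained in $[-\tau,1+\tau]^{kA}$. Since $\ell\ge0$, both claims follow. □

**Proof of Theorem 1.** Put $\iota=1$ for $\pi=\bar\pi$ and $\iota=0$ for $\pi=\hat\pi$. Both policies have $\ell_T^\pi=0$, so fix $t<T$. Set
$$Y=(1-\iota)F_t,\qquad Z=\iota F_t+B_t .$$
Then $\Gamma_t=\bar Q_t+Y+Z$, and $\pi_t$ maximizes $\bar Q_t+Y$ up to $O_\prec(\epsilon^2\sqrt\theta)$.

*Step 1: Integrating the rewards at one or two states.* Let $R$ be a set of one or two states. A superscript $R$ will mean that $\rho$ is replaced by $\rho^R=\rho\mathbf 1_{\mathcal S\setminus R}$, and that the states of $R$ are omitted from the sums defining $\xi$ and $F$. The resulting quantities do not depend on the rewards at $R$.

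By Lemma 1(a), this operation changes $\alpha$ and $\xi$ by $O_\prec(\epsilon\theta)$. At $s\in R$, it therefore changes $B_t$ by $O_\prec(\epsilon^2\theta)$. The same bound holds for $F_t$: the omitted terms are $\prec\epsilon^2\theta$, and (4), applied to the rows at $s$, bounds the change in the other terms.

Fix a small $\eta>0$, and put $\tau=n^\eta\theta$, $\zeta=n^\eta\epsilon^2$, and $\omega=n^\eta\epsilon^2\sqrt\theta$. For $s\in R$, let
$$q^s=\bar Q_t(s,\cdot)-c_t+Y^R(s,\cdot),\qquad z^s=Z^R(s,\cdot).$$
Condition on the kernels and on the rewards outside $R$. By (8) and Lemma 3, the conditioning variables satisfy the hypotheses of Lemma 6 w.o.p.

Let $d_s$ be the difference between the two largest coordinates of $q^s$. W.o.p.,
$$\big|\ell_t^\pi(s)-\ell(q^s;z^s)\big|\le C\omega\,\mathbf 1\{d_s\le C\zeta\}+C\zeta\,\mathbf 1\{d_s\le\omega\}.\tag{17}$$
Indeed, both losses are at most $C\zeta\mathbf 1\{d_s\le C\zeta\}$. If $d_s>\omega$, then $\pi_t(s)$ is the maximizer of $q^s$, and the two losses differ by at most $C\omega$.

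By the density bound in Lemma 6, the errors (17) contribute $O(\omega\zeta^{2|R|-1})$ to the expected product of the losses. For small $\eta$, Lemma 6 gives
$$\mathbb E\prod_{s\in R}\ell_t^\pi(s)=\mathbb E\prod_{s\in R}\Psi(z^s)+o(\epsilon^{4|R|}).\tag{18}$$

*Step 2: Integrating the rows at these states.* Let $\mathcal H$ be generated by the rows and rewards at states outside $R$. Define the $\mathcal H$-measurable quantities
$$\phi^m(y)=\mathbf 1\{y\notin R\}\,\alpha_{t+1}^{m,R}(y,g(y)),\qquad b_s^m=\frac{\xi_t^{m,R}(s)}{\chi_t(s)},\qquad w_s^m=\iota\phi^m+b_s^m\rho^R .$$
Because $\langle w_s^m\rangle=0$, definition (9) gives
$$z^s_a=\langle D^m(s,a)w_s^m\rangle=\langle N^m(s,a)w_s^m\rangle .$$
Given $\mathcal H$, these variables are independent over $(s,a)$ and centered. Write $\operatorname{Var}_{s,a}(f)$ for the variance of $f(y)$ when $y\sim p(\cdot|s,a)$. By (4),
$$\mathbb E[\Psi(z^s)\mid\mathcal H]=\frac{\epsilon^2}{2M}\sum_a\big\langle\operatorname{Var}_{s,a}(w_s^m)\big\rangle .$$

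Put $\sigma^2=(1-1/M)\epsilon^2$. Hoeffding's inequality gives $\operatorname{Var}_{y,a}(\rho^R)=\nu+O_\prec(n^{-1/2})$ for all $y$ and $a$. Given $r$, the variables $\phi^m(y)$ are independent over $y$, centered, and $\prec\epsilon$. They vanish if $t=T-1$. Otherwise, for $y\notin R$, they have variance $\sigma^2\operatorname{Var}_{y,g(y)}(\rho^R)$. Applying (3) with the weights $p(y|s,a)\le K/n$ gives
$$\operatorname{Var}_{s,a}(\phi^m)=\sigma^2\nu\,\mathbf 1\{t\le T-2\}+O_\prec(\epsilon^2n^{-1/2}),\qquad \operatorname{Cov}_{s,a}(\phi^m,\rho^R)\prec\epsilon n^{-1/2}.$$
Consequently,
$$\mathbb E[\Psi(z^s)\mid\mathcal H]=\frac{A\nu\epsilon^2}{2M}\Big[\iota\sigma^2\mathbf 1\{t\le T-2\}+\big\langle(b_s^m)^2\big\rangle\Big]+O_\prec(\epsilon^4n^{-1/2}).\tag{19}$$

*Step 3: The mean.* For $t=1$ we have $b_s^m=0$. For $t\ge2$, $b_s^m$ is a sum of independent centered terms, one for each state $y\notin R$. Since $g(y)$ is uniform on the actions, (4) gives
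$$\mathbb E(b_s^m)^2=\frac{\sigma^2}{\mu_t(s)^2}\sum_y\mu_{t-1}(y)^2\,\tilde p(s|y)+O(\epsilon^2/n).\tag{20}$$
Observe that
$$\sum_{y,s}\frac{\mu_{t-1}(y)^2\,\tilde p(s|y)}{\mu_t(s)}=\mathbb E\left[\frac{\mu_{t-1}(S_{t-1})}{\mu_t(S_t)}\right].$$
Take $R=\{s\}$ in (18)–(20), multiply by $\mu_t(s)$, and sum over $s$ and $t<T$. By (14),
$$\mathbb E[W^*-W(\pi)]=\frac{A\nu\epsilon^2\sigma^2}{2M}(T-2)(\iota+\gamma)+o(\epsilon^4)=\big(\kappa(\iota+\gamma)+o(1)\big)\epsilon^4 .$$
Since $\beta\epsilon^2\to1$, this proves the first assertion.

*Step 4: Concentration.* Take $R=\{s,s'\}$. Write $b_s^m=\sum_yX_y$ and $b_{s'}^{m'}=\sum_yX'_y$, where the pairs $(X_y,X'_y)$ are independent and centered. Then
$$\operatorname{Cov}\big((b_s^m)^2,(b_{s'}^{m'})^2\big)=\sum_y\operatorname{Cov}(X_y^2,X_y'^2)+2\sum_{y\ne y'}\mathbb E[X_yX'_y]\,\mathbb E[X_{y'}X'_{y'}].$$
The first sum is at most $n^{o(1)}\epsilon^4\theta^2$ in absolute value, because $X_y\prec\epsilon\theta$ and $\sum_y\mathbb EX_y'^2\le C\epsilon^2$. The second is $O(\epsilon^4/n^2)$, because (4) gives $\mathbb E[X_yX'_y]=O(\epsilon^2/n^2)$.

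The vectors $z^s$ and $z^{s'}$ are independent given $\mathcal H$. Thus (18)–(20) imply $\operatorname{Cov}(\ell_t^\pi(s),\ell_t^\pi(s'))=o(\epsilon^8)$. Also, $\ell_t^\pi(s)\prec\epsilon^2$ and $\mathbb E\ell_t^\pi(s)=O(\epsilon^4)$, so $\mathbb E\ell_t^\pi(s)^2\le n^{o(1)}\epsilon^6$. Therefore
$$\operatorname{Var}\Big(\sum_s\mu_t(s)\ell_t^\pi(s)\Big)\le o(\epsilon^8)+n^{o(1)}\epsilon^6/n .$$
This is $o(\epsilon^8)$ when $\beta\le n^{1-\delta}$. Chebyshev's inequality and (14) complete the proof. □

### A.7. The remaining results

**Proof of Corollary 1.** The expected logarithm of the ratio in (1) is $H(\mu_t)-H(\mu_{t-1})$. Jensen's inequality, applied to the expectation and to the average over $t$, gives the first bound. The second follows from $H(\mu_{T-1})\ge\log(n/K)$ and $H(\mu_1)\le\log n$.

In the stationary case this gives $\gamma\ge1$. Equality holds exactly when $\mu_1(y)=\mu_1(s)$ whenever $\tilde p(s|y)>0$. For an irreducible chain, this means that $\mu_1$ is uniform. □

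**Proof of Proposition 2.** Let $\pi^m$ be obtained by backward induction in model $m$. We claim that $Q_t^{m,\pi^m}=Q_t^{m,\bar\pi}+O_\prec(\epsilon\theta)$. Suppose that this holds at all epochs $u>t$. By Lemma 4, w.o.p. $\pi_u^m$ differs from $\bar\pi_u$ only on $\mathcal K(n^\eta\epsilon)$, and the corresponding $\Delta_u^m$ in (6) is $\prec\epsilon$. Lemma 2, applied to the rows of powers of $\mathsf P$, bounds (6) by $O_\prec(\epsilon(\epsilon+\theta^2))$. This proves the claim by induction.

By (5) and Lemma 4,
$$n\big(v^m(\pi^m)-v^m(\bar\pi)\big)=\sum_{t,s}\big(\chi_t(s)+O_\prec(\theta)\big)\,\ell\big(\bar Q_t(s,\cdot);\ \alpha_t^{m,\{s\}}(s,\cdot)+O_\prec(\epsilon\theta)\big).$$
Apply Step 1 of the proof of Theorem 1 with $R=\{s\}$, $Y=0$, $\zeta=n^\eta\epsilon$, and $\omega=n^\eta\epsilon\theta$. The expected loss at $(t,s)$ is $\mathbb E\Psi(\alpha_t^{m,\{s\}}(s,\cdot))+o(\epsilon^2)$. By (4), this is $\frac12A\sigma^2\nu\,\mathbf 1\{t<T\}+o(\epsilon^2)$. Summing gives
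$$\mathbb E\big[\langle v^m(\pi^m)\rangle-W(\bar\pi)\big]=\tfrac12(T-1)A\sigma^2\nu+o(\epsilon^2).$$
By Theorem 1, replacing $W(\bar\pi)$ by $W^*$ changes the left side by $O(\epsilon^4)$. □

**Proof of Proposition 3.** By Lemma 5, $\ell_t^{\pi^+}(s)\prec\epsilon^2\sqrt\theta$, and w.o.p. it vanishes outside $\mathcal K$. The first claim follows from (14) and $\mathbb E|\mathcal K|\le Cnh$.

For the second claim, let $\omega=n^\eta\epsilon^2\sqrt\theta$. Apply the density bound of Lemma 6 to
$$\bar Q_t(s,\cdot)-c_t+F_t^{\{s\}}(s,\cdot)+B_t^{\{s\}}(s,\cdot),$$
which differs from $\Gamma_t(s,\cdot)-c_t$ by $O_\prec(\epsilon^2\theta)$. It follows that the two largest coordinates of $\Gamma_t(s,\cdot)$ are within $\omega$ of each other with probability $O(\omega)$.

If $\beta\ge n^{4/5+\delta}$, then $\theta\le2n^{-2/5}$, so $nT\omega=O(n^{\eta-\delta})$. Take $\eta<\delta$. With probability tending to one, no pair $(t,s)$ has such a near tie. Lemma 5 then forces $\pi^+$ and every optimal policy to choose the unique maximizer of $\Gamma_t(s,\cdot)$ at every pair. □

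**Proof of Corollary 2.** By Hoeffding's inequality, w.o.p. every normalizing sum is $\frac n2(1+O(n^{-1/3}))$, and every column of $\tilde p$ sums to $1+O(n^{-1/3})$. On this event, $p\le3/n$ and $n\mu_t(s)=1+O(n^{-1/3})$ for all $s$ and $t\le T$. The base is then regular with $K=3$, and $\gamma=1+o(1)$. Both gaps are at most $T$ on the complementary event, so it contributes $o(\beta^{-2})$ to their expectations. Apply Theorem 1 conditional on the base. □
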